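# Causal Order Identification with Affine Flows beyond Restricted Location-Scale Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood over affine autoregressive flows is known to recover the causal order of a location-scale noise model when the model is *restricted*, that is, when each edge is assumed to be identifiable after suitable conditioning. We remove this assumption. Let the noise density be positive and continuous, twice continuously differentiable on some interval, and equal on no interval to an exponential or a power function. We prove that the order is identified for every graph and all continuous link functions if and only if the noise is neither Gaussian nor Cauchy. The exclusion of exponential pieces cannot be dropped. Laplace noise identifies every model with continuously differentiable links, yet it admits a three-variable piecewise linear model whose order can be reversed.

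## 1 Introduction

Learning a causal graph from observational data requires both a search over graphs and assumptions under which the search has a unique answer. Order-based methods simplify the search by first looking for a topological ordering. Kamkari et al. (2023) score each ordering by the likelihood of an affine autoregressive normalizing flow (ANF). Their main result says that, for data from a restricted location-scale noise model (LSNM), valid orderings score strictly better than invalid ones.

Being restricted is itself an identifiability assumption. It requires that no backward model exist for any edge and any member of a possibly exponential family of conditioning sets. Checking it involves conditional laws that rarely have a closed form. For linear models, by contrast, non-Gaussian noise alone suffices (Shimizu et al., 2006). Is there a comparable criterion for affine flows, involving only the base density?

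We show that there is. Our argument uses a fact that the usual reduction to pairs of variables discards: the cause is generated from the same base density as its effects. We treat the law of a node as a prior and observe the later nodes one at a time. We then ask whether the posterior can return to the location-scale family of the prior.

**Contributions.** (i) For a broad class of base densities, we prove that all continuous LSNMs, in all dimensions, have an identifiable order exactly when the base is neither Gaussian nor Cauchy. (ii) We show that Laplace noise identifies every model with $C^1$ links but fails for piecewise linear links. (iii) We characterize sinks by their full conditionals, which reduces the population-level search to quadratically many tests.

## 2 Problem Setup

**Data-Generating Model.** Fix a continuous, strictly positive probability density $f$ on $\mathbb R$. An LSNM $\mathcal M$ with noise $f$ and directed acyclic graph $\mathcal G$ is given by
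$$X_i=t_i(X_{\mathrm{PA}_i})+s_i(X_{\mathrm{PA}_i})\,U_i,\qquad i=1,\dots,d.$$
The $U_i$ are i.i.d. with density $f$, and the *links* $t_i$ and $s_i>0$ are continuous. The joint density $p_{\mathcal M}$ is then positive and continuous. We assume causal minimality: the pair $(t_i,s_i)$ depends on every parent. We write $\Pi_{\mathcal G}$ for the set of topological orderings.

**Affine Flows and Their Scores.** An affine ANF with ordering $\pi$ is a model of the same form, with the same $f$, whose continuous links may depend on all predecessors in $\pi$. For a class of such flows, let
$$\ell^*_\infty(\pi)=\min_q\ \mathbb E_{p_{\mathcal M}}[-\log q(X)],$$
where $q$ ranges over the densities in the class with ordering $\pi$. Statements about $\ell^*_\infty$ follow the conventions of Kamkari et al. (2023): the minima are attained, $p_{\mathcal M}$ has finite entropy, and the class contains $\mathcal M$ under each valid ordering.

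**Restricted Models.** The model is restricted if the following holds for every edge $j\to i$ and every set $C$ of non-descendants of $i$ that contains $\mathrm{PA}_i\setminus\{j\}$ and excludes $i,j$. For some value $x_C$, the law of $(X_j,X_i)$ given $X_C=x_C$ admits no backward location-scale model with noise $f$. We never assume this.

## 3 Related Work

For additive noise, Hoyer et al. (2009) derived a differential equation that reversible pairs must satisfy, and Zhang and Hyvärinen (2009) listed the non-identifiable cases. Peters et al. (2014) passed from pairs to graphs through restricted models.

For LSNMs, Immer et al. (2023) and Strobl and Lasko (2023) obtained the corresponding differential equation. The multivariate theorems of Strobl and Lasko (2023), Kamkari et al. (2023) and Xia et al. (2026) all assume a restricted model in some form. Strobl and Lasko and Xia et al. allow the competing model to use other noise laws. We follow Kamkari et al. in fixing the base.

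Explicit criteria are known for particular laws. These include Gaussian noise (Khemakhem et al., 2021; Yin et al., 2024; Chikahara, 2026) and, for two variables, uniform, exponential and continuous Bernoulli noise (Sun and Schulte, 2023). We know of no earlier characterization of the base densities that identify all LSNMs.

Our proof borrows several ideas:

- The first-order equations (3) below are a form of the continuity equation used by Xi et al. (2025).
- The location families in Lemma 8 occur in Zhang and Hyvärinen (2009). Laws with prescribed conditionals are surveyed by Arnold et al. (2001).
- Gaining regularity by integrating a functional equation is classical (Járai, 2005), as is continuing a function through an addition theorem.
- Our Cauchy example belongs to the family of Kato (2009).

## 4 Identifiability without Restrictions

We work under either of two conditions. The first places no requirement on the links.

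**Condition 1.** The density $f$ is $C^2$ on some open interval. On no open interval does it have the form $Ce^{cz}$ or $C|z-z_0|^c$.

Every positive real-analytic density satisfies Condition 1. Examples are the Student, logistic, Gumbel and skew-normal laws and finite Gaussian mixtures. So does $f\propto e^{-|z|^p}$ for every positive $p\ne1$.

**Condition 2.** For some $k\in\{1,2,\dots,\infty,\omega\}$, the density $f$ is $C^k$ on a dense open set but not on all of $\mathbb R$, and the links of $\mathcal M$ are $C^k$. Here $C^\omega$ means real-analytic.

Condition 2 covers Laplace noise with $C^1$ links and Huber noise with $C^2$ links. Under either condition, the competing flow needs only continuous links.

**Theorem 1.** *Suppose that Condition 1 or Condition 2 holds and that $f$ is neither Gaussian nor Cauchy. If an affine ANF with ordering $\pi$ has density $p_{\mathcal M}$, then $\pi\in\Pi_{\mathcal G}$ and its links are those of $\mathcal M$. Consequently,*
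$$\ell^*_\infty(\pi)<\ell^*_\infty(\bar\pi)\qquad\text{for all }\pi\in\Pi_{\mathcal G},\ \bar\pi\notin\Pi_{\mathcal G}.$$

Theorem 1 follows from a statement about single nodes.

**Theorem 2.** *Under the same hypotheses, $i$ is a sink of $\mathcal G$ if and only if there are continuous functions $\tau$ and $\sigma>0$ with*
$$p_{\mathcal M}(x_i\mid x_{-i})=\frac1{\sigma(x_{-i})}\,f\!\left(\frac{x_i-\tau(x_{-i})}{\sigma(x_{-i})}\right).$$

The proofs occupy the appendices. Appendix A shows that a non-smooth point of $f$ forces identifiability. Appendix B shows that the remaining candidates are analytic and belong to a short list. The laws on that list include the Student, logistic and Gumbel laws, which do admit reversible pairs. Appendix C shows that such a pair can never arise at the last child of a node, unless the noise is Gaussian or Cauchy.

**Remark.** One can test each remaining node by Theorem 2, delete a sink, and repeat, as in the sink elimination of Peters et al. (2014). This finds a valid ordering with fewer than $d(d+1)/2$ population-level tests.

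## 5 Sharpness and Examples

**Proposition 1.** *An invalid ordering can reproduce $p_{\mathcal M}$ exactly in each of the following cases:*

*(a) $f$ is Gaussian or Cauchy, $d\ge2$, and the links are analytic;*

*(b) $f$ is Laplace, $d\ge3$, the locations are piecewise linear, and the scales are constant.*

*Proof.* Independent coordinates can always be appended, so it suffices to treat the smallest $d$. For Gaussian noise, take a correlated Gaussian pair.

For Cauchy noise, fix a positive $c\ne1$ and put
$$X_1=U_1,\qquad X_2=\frac{(1-c^2)X_1+c(1+X_1^2)\,U_2}{1+c^2X_1^2}.$$
The joint density is $c\pi^{-2}\big[(x_1-x_2)^2+c^2(1+x_1x_2)^2\big]^{-1}$. It is symmetric, so the same equations describe the reverse ordering.

For $f(z)=\frac12e^{-|z|}$, put
$$X_1=U_1,\qquad X_2=X_1+U_2,\qquad X_3=\operatorname{median}(0,X_1,X_2)+\tfrac12U_3 .$$
Let $m(x)=\operatorname{median}(0,x,x_2)$, the projection of $x$ onto the interval between $0$ and $x_2$. Let $\delta(x)=|x-m(x)|$. Then
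$$|x_1|+|x_2-x_1|=|x_2|+2\delta(x_1),\qquad |x_3-m(x_1)|=\delta(x_3)+|m(x_3)-m(x_1)|.$$
The joint density is therefore
$$\tfrac14\exp\big(-|x_2|-2\delta(x_1)-2\delta(x_3)-2|m(x_1)-m(x_3)|\big).$$
It is symmetric in $x_1$ and $x_3$, so the ordering $(3,2,1)$ fits exactly. ∎

**Corollary 1.** *Under Condition 1, affine ANFs identify the valid orderings of every LSNM with noise $f$ if and only if $f$ is neither Gaussian nor Cauchy.*

**A Model That Is Not Restricted.** Let $f\propto(1+z^2)^{-2}$, and let $(X,Y)$ have density proportional to $(1+x^2+y^2)^{-2}$. Choose a continuous increasing $q$ such that $q(U_1)$ has the law of $Y$. Set
$$X_1=U_1,\qquad X_2=\sqrt{1+q(X_1)^2}\;U_2,\qquad X_3=\sqrt{1+X_2^2}\;U_3 .$$
Then $(X_2,X_3)$ has the symmetric law of $(X,Y)$, so the edge $2\to3$ has a backward model for $C=\emptyset$. The theorems for restricted models do not apply, but Theorem 1 identifies the order.

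## 6 Conclusion & Limitations

Under Condition 1, the base density alone decides whether affine flows identify the causal order of every model. The Laplace example shows that, outside this condition, the answer can also depend on the smoothness of the links. Its links are exactly representable by ReLU networks.

Our results concern the population likelihood and assume a correctly specified base. We do not treat densities that are nowhere $C^2$. We also do not classify all densities with exponential or power pieces when the links are merely continuous.

## A Chains and Non-Smooth Densities

Write $\varphi=\log f$ and $\psi=\varphi'$. We may replace $f$ by any affine image, reflecting all variables if necessary. We will often use that distinct location-scale parameters give distinct laws.

### A.1 Reduction to Chains

A *chain* consists of a variable $X$ with density $f$, followed by
$$Y_j=t_j(X,Y_{<j})+s_j(X,Y_{<j})U_j,\qquad j=1,\dots,r,$$
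with continuous links and independent noises of density $f$. Put $u_j=(y_j-t_j)/s_j$. The log-density of $(X,Y_{\le j})$ satisfies
$$\ell_0(x)=\varphi(x),\qquad \ell_j(x;y_{\le j})=\ell_{j-1}(x;y_{<j})+\varphi(u_j)-\log s_j .$$
We study chains for which
$$\ell_r(x;y)=\tilde h(y)+\varphi(v),\qquad v=v(x,y)=\frac{x-\tau(y)}{\sigma(y)},\tag{1}$$
with $\tilde h,\tau$ and $\sigma>0$ continuous.

**Proposition 2.** *Under the hypotheses of Theorem 1, identity (1) implies that no link of the chain depends on $x$.*

The conclusion certainly holds if $\tau$ and $\sigma$ are constant, because $X$ is then independent of $Y$.

*Proof of Theorems 1 and 2 from Proposition 2.* A sink plainly has the stated conditional. Conversely, let $i$ have such a conditional. Choose a topological ordering, fix arbitrary values of the variables preceding $i$, and rescale $X_i$ to have conditional density $f$. Together with the later variables, it forms a chain satisfying (1). Thus no link depends on $x_i$, and $i$ is a sink by minimality. This proves Theorem 2.

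Now let a flow with ordering $\pi$ have density $p_{\mathcal M}$. Its last node is a sink by Theorem 2. The two models have the same links at this node, since they have the same conditional there. Integrating the node out and applying induction on $d$ proves the first claim of Theorem 1.

The expected negative log-likelihood of $q$ exceeds that of $p_{\mathcal M}$ by $\mathrm{KL}(p_{\mathcal M}\|q)$. At the minimizer, this excess is zero for valid orderings and positive for invalid ones. ∎

### A.2 Non-Smooth Points Cannot Move

Condition 1 implies:

**(I)** On every open interval, the distributions $1,\ \psi(z),\ z\psi(z)$ are linearly independent.

Indeed, a nontrivial relation gives $\psi=c_0/(c_1+c_2z)$ on a subinterval. There $f$ is an exponential or a power function.

**Lemma 1.** *Assume (I). Let $L(x,y,w)=h(x,w)+\varphi(\alpha(x,w)y+\beta(x,w))$, where $h,\beta$ and $\alpha>0$ are continuous and $w$ is an optional parameter.*

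*(a) If $L_x,L_{xx}$ exist and are continuous near $(x_0,y_0,w_0)$, then the first two $x$-derivatives of $h,\alpha,\beta$ exist and are continuous near $(x_0,w_0)$.*

*(b) Suppose $\varphi$ is analytic on a dense open set, and $L(\cdot,y,w_0)$ is analytic at $x_0$ for all $y$ near $y_0$. Then $h,\alpha,\beta$, evaluated at $w_0$, are analytic at $x_0$.*

*Proof.* (a) For smooth test functions $\chi_1,\chi_2,\chi_3$ supported near $y_0$, define
$$\Xi_i(h,\alpha,\beta)=\int\chi_i(y)\,[h+\varphi(\alpha y+\beta)]\,dy.$$
The substitution $z=\alpha y+\beta$ shows that $\Xi$ is $C^\infty$. Its Jacobian pairs the $\chi_i$ with $1$, $y\psi(\alpha y+\beta)$ and $\psi(\alpha y+\beta)$. By (I), we can choose the $\chi_i$ to make it invertible at the point in question. Locally, $(h,\alpha,\beta)=\Xi^{-1}\big((\int\chi_iL\,dy)_i\big)$, which proves the claim.

(b) Replace the integrals by evaluations at three points near $y_0$. By (I), we can choose them where $\varphi(\alpha y+\beta)$ is analytic and so that the Jacobian is invertible. Apply the analytic inverse function theorem. ∎

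**Lemma 2.** *Let a chain satisfy (1). Let $N$ be closed, with $\emptyset\ne N\ne\mathbb R$. If $v(x,y)\in N$ for all $x\in N$ and all $y$, then $\tau$ and $\sigma$ are constant.*

*Proof.* Let $K$ be a component of $\mathbb R\setminus N$ of largest $f$-probability. The interval $K_y=\tau(y)+\sigma(y)K$ misses $N$. By continuity and connectedness, all $K_y$ lie in a single component $K'$. Hence
$$\Pr(X\in K'\mid Y=y)\ \ge\ \int_Kf\ \ge\ \int_{K'}f=\Pr(X\in K').$$
Averaging over $y$ forces equality. Since $f>0$, we get $K_y=K'$ for almost every $y$, and then for every $y$. If $K$ is bounded, this determines $\tau$ and $\sigma$.

Otherwise $K$ is a half-line with endpoint $c$, and $K'=K$. Then $X-c=\sigma(Y)(V-c)$, where $V=v(X,Y)$ has density $f$ and is independent of $Y$. The variables $\log|X-c|$ and $\log|V-c|$ have the same law. So the characteristic function of $\log\sigma(Y)$ equals $1$ near zero. Therefore $\sigma\equiv1$ and $\tau\equiv0$. ∎

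**Lemma 3.** *Proposition 2 holds under Condition 2. It holds under Condition 1 if $\varphi\notin C^2(\mathbb R)$, or if $\varphi$ is analytic on a dense open set but not on $\mathbb R$. If $\varphi$ is analytic on $\mathbb R$, then (1) makes all links and all $\ell_j$ analytic in $x$.*

*Proof.* Under Condition 2, let $N$ be the closed, nowhere dense set of points near which $\varphi$ is not $C^k$. Fix $x_0\in N$. The map $y\mapsto(u_1,\dots,u_r)$ at $x_0$ is a homeomorphism, so all $u_j$ avoid $N$ for a dense set of $y$. For those $y$, the function $\ell_r-\varphi$ is $C^k$ near $x_0$, and (1) forces $v(x_0,y)\in N$. This extends to all $y$ by continuity, and Lemma 2 applies.

Under Condition 1, suppose that $\varphi$ is $C^2$ near $v(x_0,y)$. By (1), $\ell_r$ has two jointly continuous $x$-derivatives near $(x_0,y)$. Apply Lemma 1(a) for $j=r,\dots,1$, with $w=y_{<j}$ and $h=\ell_{j-1}-\log s_j$. It shows that every link, and finally $\ell_0=\varphi$, is $C^2$ in $x$ near $x_0$. So the set of points near which $\varphi$ is not $C^2$, if nonempty, satisfies the hypotheses of Lemma 2.

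The same induction with Lemma 1(b) gives both assertions about analyticity. ∎

## B Reversible Pairs

Throughout this appendix, Condition 1 holds and $\varphi\in C^2(\mathbb R)$. A *reversible pair* is a function
$$\ell(x,y)=h(x)+\varphi(u)=\tilde h(y)+\varphi(v),\qquad u=\frac{y-t(x)}{s(x)},\quad v=\frac{x-\tau(y)}{\sigma(y)},\tag{2}$$
on $\mathbb R^2$, where all functions are continuous, $s,\sigma>0$, $e^\ell$ is integrable, and $(t,s)$ is nonconstant. Then $(\tau,\sigma)$ is nonconstant too, so the definition is symmetric. The *marginal* of the pair is $g=h+\log s=\log\int e^\ell dy$.

Fix a reversible pair. By Lemma 1, all functions in (2) are $C^2$. Put
$$P=\ell_x=\frac{\psi(v)}\sigma,\qquad Q=\ell_y=\frac{\psi(u)}s,\qquad a=h',\qquad b=\tilde h',$$
$$A=t'+\frac{s'}s(y-t)=a_1(x)+a_2(x)y,\qquad B=\tau'+\frac{\sigma'}\sigma(x-\tau)=b_1(y)+b_2(y)x .$$
Differentiating (2) gives
$$P+AQ=a(x),\qquad Q+BP=b(y).\tag{3}$$
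With $D=1-AB$, it follows that
$$DP=a-Ab,\qquad DQ=b-Ba.\tag{4}$$
By (I), for every $y$ the functions $1,P,xP$ are linearly independent on every $x$-interval.

### B.1 Analyticity

**Lemma 4.** *We have $AD\ne0$ on a dense open subset of $\mathbb R^2$, and $\varphi$ is analytic on a dense open subset of $\mathbb R$.*

*Proof.* Suppose $A=0$ on an open rectangle $I\times J$. Then $t,s$ are constant on $I$. For every $y$, the function $BP=b-Q$ is thus constant on $I$, and (I) gives $B\equiv0$. This makes $(\tau,\sigma)$ constant, a contradiction.

Suppose $D=0$ on $I\times J$. Since $A=1/B$ is affine in $y$,
$$\frac1{B(x,y_1)}+\frac1{B(x,y_2)}=\frac2{B(x,(y_1+y_2)/2)}\qquad(y_1,y_2\in J).$$
Reciprocals of pairwise non-proportional affine functions are linearly independent. Hence the functions $B(\cdot,y)$, $y\in J$, are proportional. So $A=l_2(y)/l_1(x)$ on $I\times\mathbb R$ and $B=l_1(x)/l_2(y)$ on $\mathbb R\times J$, with $l_1,l_2$ affine.

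By (4), $al_1$ equals a constant $\kappa$ on $I$. For every real $y$, equation (4) now reads
$$(l_1-l_2B)P=\kappa-l_2b\qquad\text{on }I.$$
By (I), $l_2B=l_1$ and $l_2b=\kappa$ for all $y$. Thus $l_2$ has no real zero and is constant. By symmetry, so is $l_1$. Then $\sigma$ is constant and $\tilde h$ is affine, which contradicts integrability. This proves the first assertion.

Differentiate the first equation of (4) in $y$ and use $P_y=Q_x$:
$$A\,(b'-Pb_1'-xPb_2')=-a_2Q-DQ_x .$$
Let $AD\neq0$ at $(x_0,y_0)$. For fixed $x$ near $x_0$, equations (4) express $P,Q,Q_x$ as rational functions of $(y,b,b_1,b_2)$, regular near $y_0$. Choose three such $x$ for which the vectors $(1,P,xP)$ are independent at $y_0$. Solving for $(b',b_1',b_2')$ gives an analytic system of ordinary differential equations.

So $b,b_1,b_2$ are analytic near $y_0$, and by (4) so is $Q(x_0,\cdot)$. Thus $\varphi$ is analytic near $u(x_0,y_0)$, and such points are dense. ∎

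### B.2 Continuation to the Complex Plane

For the rest of this appendix, assume that $\varphi$ is analytic on $\mathbb R$. By Lemma 1, so are all functions in (2). Say that $(t,s)$ has a *fixed point* if $t+cs$ is constant for some real $c$. It is never constant for non-real $c$, since $(t,s)$ is real and nonconstant.

For every real $x_0$,
$$b,b_1,b_2\ \text{ are rational functions of $y$ and finitely many }\psi^{(j)}(u(x_0,y)).\tag{5}$$
To see this, expand $Q+(b_1+b_2x)P=b$ in powers of $x-x_0$, using $Q=\psi(u)/s$ and $P=a-AQ$. This gives a linear system for $(b,b_1,b_2)$, which has rank three by (I). The symmetric statement holds for $a,a_1,a_2$.

**Lemma 5.** *If $(t,s)$ has no fixed point, then $\psi$ extends meromorphically to $\mathbb C$.*

*Proof.* Choose $x_0$ with $D(x_0,\cdot)\not\equiv0$, and rescale $y$ so that $u(x_0,y)=y$. Suppose that the largest disc $\Omega$ centered at $0$ on which $\psi$ is meromorphic is bounded. By (5), $b,b_1,b_2$ are meromorphic on $\Omega$. For complex $x$ near $x_0$, the identity
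$$\psi(u(x,y))=s(x)\,(b-Ba)/D\tag{6}$$
continues $\psi$ to the disc $u(x,\Omega)$. These discs all contain $0$ and have convex intersections, so the continuations agree.

Let $z\in\partial\Omega$. The holomorphic map $x\mapsto t(x)+s(x)z$ is nonconstant, hence open, and it equals $z$ at $x_0$. It therefore takes a value in $\Omega$ at some nearby $x$, which means that $z\in u(x,\Omega)$. So $\psi$ continues across all of $\partial\Omega$, a contradiction. ∎

The next proof uses standard facts about the Nevanlinna characteristic $T(R,\cdot)$ (Hayman, 1964):

- It is subadditive, up to $O(1)$, under sums, products and quotients.
- For transcendental $\psi$, we have $\log R=o(T(R,\psi))$ and $T(R,\psi^{(j)})=O(T(2R,\psi))$.
- By the Ahlfors–Shimizu formula, $T(R,\psi(\alpha\,\cdot+\beta))\ge T(|\alpha|R/2,\psi)-O(1)$.
- If $w$ is entire and $\chi$ is meromorphic and nonconstant, the order of $w$ is at most that of $\chi\circ w$. This is immediate for rational $\chi$. Otherwise, apply the second main theorem to $w$ and three points with the same $\chi$-value.

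**Lemma 6.** *If $\psi$ is meromorphic on $\mathbb C$ and $s$ is nonconstant, then $\psi$ is rational.*

*Proof.* By (5) and its symmetric form, $a,a_1,a_2,b,b_1,b_2$ are meromorphic on $\mathbb C$. Equations (4) extend $P,Q$ to $\mathbb C^2$, where $Q_x+(AQ)_y=0$. Normalize $u(x_0,y)=y$ as before, and suppose that $\psi$ is transcendental.

*Case 1: $a_1$ or $a_2$ has a pole $x_*$.* Write $A=\sum_{n\ge-m}A_n(y)(x-x_*)^n$, with $m\ge1$, each $A_n$ affine and $A_{-m}\ne0$. By (4), $Q$ has a formal Laurent expansion $\sum_{n\ge n_0}Q_n(y)(x-x_*)^n$ whose coefficients are meromorphic on $\mathbb C$. The differential equation gives
$$(A_{-m}Q_n)'+(n-m+1)Q_{n-m+1}=-\sum_{i\ge1}(A_{i-m}Q_{n-i})'.$$
Thus $(A_{-m}Q_n)'+\varepsilon_nQ_n$ is determined by the earlier coefficients, where $\varepsilon_n=n$ if $m=1$ and $\varepsilon_n=0$ otherwise.

If $A_{-m}=c(y-y_*)$, this operator multiplies $(y-y_*)^j$ by $c(j+1)+\varepsilon_n$, which vanishes for at most one $j$. By induction, every $Q_n$ is a Laurent polynomial in $y-y_*$. If $A_{-m}=c$ is constant, induction gives $Q_n\in\mathbb C[y,e^{y/c},e^{-y/c}]$.

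So all Laurent coefficients of $Q$ and of $P=a-AQ$ lie in a field $\mathbb K$, equal to $\mathbb C(y)$ or to $\mathbb C(y,e^{y/c})$. The equation $Q+(b_1+b_2x)P=b$ is a linear system over $\mathbb K$, and its meromorphic solution is unique by (I). Hence $b,b_1,b_2\in\mathbb K$. By (6), $\psi(u(x,\cdot))\in\mathbb K$ for all real $x$ outside a discrete set, including $x_0$.

Since $\psi$ is transcendental, $\mathbb K=\mathbb C(y,e^{y/c})$, and $e^{z/c}$ is algebraic over $\mathbb C(z,\psi(z))$. Substituting $z=u(x,y)$ shows that $e^{y/(cs(x))}$ is algebraic over $\mathbb K$. Distinct exponentials are linearly independent over $\mathbb C(y)$, so $s(x)$ must be a rational number. A continuous nonconstant $s$ cannot be rational-valued outside a discrete set.

*Case 2: $a_1,a_2$ are entire.* The equations $s'=a_2s$ and $t'=a_1+a_2t$ show that $s,t$ are entire and that $s$ has no zeros. By Liouville's theorem, $|s|$ takes arbitrarily small values.

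For complex $x$ outside a discrete set, (5) and (6) bound $T(R,\psi(u(x,\cdot)))$ by $C\,T(2R,\psi)$ for large $R$, with $C$ independent of $x$. Hence there are arbitrarily large $K$ such that
$$T(KR,\psi)\le (C+1)\,T(R,\psi)\qquad\text{for all large }R.$$
So $\psi$ has order zero.

The function $\chi=\psi'/\psi^2$ is nonconstant by (I), and $\chi(u)=Q_y/Q^2$. Fix a real $y$ for which $u(\cdot,y)$ is nonconstant. Since $Q=b-B\psi(v)/\sigma$, the function $\chi(u)$ is rational in $x,\psi(v),\psi'(v)$, and so has order zero. Thus $u(\cdot,y)$ has order zero for every real $y$. Then $1/s=u(\cdot,1)-u(\cdot,0)$ is a zero-free entire function of order zero. It is constant, a contradiction. ∎

### B.3 The Remaining Densities

Call $(t,s)$ *simple* if $s$ is constant or $(t,s)$ has a fixed point. A *Pearson IV* law is an affine image of the law with
$$\varphi(z)=\text{const}-m\log(1+z^2)+\delta\arctan z,\qquad m>\tfrac12.\tag{7}$$
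Equivalently, $\psi$ is rational, vanishes at infinity, and has exactly two poles, both simple. The Cauchy law is the case $m=1$, $\delta=0$.

Suppose that $\psi$ is rational. Then $P,Q,a,a_1,a_2$ are rational, by (4) and (5). The finite poles $\rho_1,\dots,\rho_n$ of $\psi$ are non-real and come in conjugate pairs. For generic real $y$, the finite poles of $Q(\cdot,y)=b-BP$ are exactly the points $\tau+\sigma\rho_i$, none of which is constant in $y$. We record two consequences.

**(Q)** $Q$ has no polar line $x=\text{const}$. If $|\psi(z)|\asymp|z|^{q-1}$ at infinity with $q\ge1$, then $Q(x,y)=O(|x|^q)$ for each real $y$.

**(F)** If $n>0$, the squarefree part of the denominator of $Q$ is a real polynomial
$$F=c(x)\prod_i(y-t-s\rho_i)=\tilde c(y)\prod_i(x-\tau-\sigma\rho_i).$$
It has degree $n$ in $x$ and no factor depending on $x$ alone. In particular, $c$ has no real zero.

**Lemma 7.** *If $\psi$ is rational and $(t,s)$ is not simple, then $f$ is Gaussian or Pearson IV.*

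*Proof.* Orders of algebraic functions are measured along Puiseux branches. Since $(t,s)$ is not simple, $t$ and $s$ are nonconstant after any shift of the argument of $\varphi$.

*Polynomial $\psi$.* Suppose that $\varphi$ has even degree $q\ge4$. Shift so that the zeros $z_i$ of $\psi$ sum to zero. Then
$$Q=c(x)\prod_{i=1}^{q-1}(y-t-sz_i),\qquad c\propto s^{-q},$$
is a polynomial of degree at most $q$ in $x$, and $t$ is rational.

At a finite pole of $t$, either $s$ has a pole of order at least one, or every factor of the product does. In both cases $c$ vanishes there to order at least $q-1$. Such poles come in conjugate pairs, giving $2(q-1)\le q$, which is false.

So $t$ is a nonconstant polynomial. Since $s$ is bounded at infinity, $\deg c+(q-1)\deg t\le q$. Thus $\deg c\le1$. As $c$ has no real zero, $c$ and $s$ are constant, a contradiction. Hence $q=2$, and $f$ is Gaussian.

Now let $\psi$ have $n\ge2$ finite poles. Shift so that $\sum\rho_i=0$. By (F), $t$ is rational.

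*Suppose $t$ has a finite pole $x_0$.* At least $n-1$ of the roots $y_i=t+s\rho_i$ have a pole of order at least one at $x_0$, because any two of them span $t$ and $s$. By Gauss's lemma, the order of $c$ at $x_0$ is the sum of the pole orders of the $y_i$. Counting $\bar x_0$ as well gives $2(n-1)\le n$.

Hence $n=2$, and at $x_0$ one root, say $y_1$, is finite while the other has a simple pole. So $s$ has a simple pole, and $u-\rho_1=(y-y_1)/s$ has a simple zero for generic $y$. By (Q), $Q=\psi(u)/s$ is finite there. Both poles of $\psi$ are therefore simple.

The rational function $s^2$ has two double poles, so it has at least four zeros on the Riemann sphere. At a finite zero we have $u\to\infty$, and (Q) forces $\psi(\infty)=0$. If there is no finite zero, then $s=O(x^{-2})$. In that case $|\psi(z)|\asymp|z|^{q-1}$ with $q\ge1$ would give $|Q|\gtrsim|x|^{2q}$, contrary to (Q). Either way, $f$ is Pearson IV.

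*Suppose $t$ is a polynomial.* On the real axis, $|y-t-s\rho_i|\asymp|y-t|+s$. By (F), $c$ is therefore constant, $t$ is affine, and $s=O(|x|)$.

Let $e_j$ be the elementary symmetric functions of the $\rho_i$. Expanding $F(x,t+z)$ shows that each $e_js^j$ is a polynomial. Put $k=\gcd\{j\ge1:e_j\ne0\}$, which divides $n$. Then $S=s^k$ is rational and has a polynomial power. So $S$ is a polynomial of degree at most $k$. It is positive and nonconstant, so $k\ge2$.

Since $A=t'+S'(y-t)/(kS)$, the function $SD$ is a polynomial of degree at most $k+1$ in $x$. For generic $y$, the poles of $P(\cdot,y)$ avoid the poles of $a$ and the zeros of $S$. By (4), they are zeros of $SD$, with multiplicity. The total multiplicity of the finite poles of $\psi$ is thus an even number between $n$ and $k+1$. Hence $k=n$ and all these poles are simple.

If $n=2$, a zero of $S$ forces $\psi(\infty)=0$ as above, and $f$ is Pearson IV. If $n\ge4$, then (F) becomes
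$$c\,[(y-t)^n+e_nS(x)]=\tilde c\,[(x-\tau)^n+e_n\sigma^n].$$
The coefficients of $x^n$ and $x^{n-1}$ show that $\tilde c$ is constant and $\tau$ is affine. Applying $\partial_x\partial_y$ gives $y-t=\gamma(x-\tau)$ for a constant $\gamma$. Then
$$(c-\tilde c\gamma^{-n})(y-t)^n=e_n\big(\tilde c\,\sigma(y)^n-cS(x)\big).$$
The right side has zero mixed derivative, so the left side vanishes. Thus $S$ is constant, a contradiction. ∎

Write $\Lambda_\mu(w)=\mu\log(1+w)$ for $\mu<\infty$, and $\Lambda_\infty(w)=w$.

**Lemma 8.** *Either $f$ is Gaussian or Pearson IV, or one of the following holds, up to an affine change of argument and an additive constant:*

**(L)** $\varphi(z)=\theta z-\Lambda_\mu(e^z)$, *with $0<\theta<\mu\le\infty$, and $s,\sigma$ are constant;*

**(S)** $\varphi(z)=-\Lambda_\mu(z^\nu)$, *with $\nu\ge4$ even and $\theta:=1/\nu<\mu\le\infty$, and $t,\tau$ are constant.*

*Proof.* Let $f$ be neither Gaussian nor Pearson IV. If $(t,s)$ were not simple, Lemmas 5–7 would give a contradiction. So $(t,s)$ is simple, and by symmetry so is $(\tau,\sigma)$.

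If $s$ is constant, put $\eta=y/s$ and $G=\varphi$. If $t+cs=y_*$ is constant, put $\eta=\log(y-y_*)$ for $y>y_*$, and $G(z)=\varphi(c+e^z)$. Define $\xi$ and $H$ in the same way from $(\tau,\sigma)$. Then
$$\ell=h+G(\eta+\alpha(\xi))=\tilde h+H(\xi+\beta(\eta)),$$
with $\alpha,\beta$ analytic and nonconstant. By (I), $G''\not\equiv0$. For $W=\ell_{\xi\eta}=\alpha'G''=\beta'H''$, we obtain
$$\frac{(\log|W|)_{\xi\eta}}{W}=\frac{(\log|G''|)''}{G''}(\eta+\alpha)=\frac{(\log|H''|)''}{H''}(\xi+\beta).$$
The middle term depends only on $u$ and the last only on $v$. These are local coordinates wherever $D\ne0$, so both terms equal a constant $\kappa$.

Thus $G''=\pm\exp(\kappa G+\text{affine})$ has no zeros. For $Z=|G''|^{-1/2}$, the function $ZZ''-Z'^2$ is constant, and hence so is $Z''/Z$. Being positive on $\mathbb R$, $Z$ is a constant, an exponential, or a multiple of some $\cosh(\lambda z+\lambda_0)$. Up to an affine summand, $G$ is therefore of the form $Cz^2$, $Ce^{\lambda z}$ or $C\log(1+C'e^{\lambda z})$.

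When $s$ is constant, integrability of $f$ leaves only the Gaussian and the densities in (L).

In the fixed-point case, $G$ has a finite limit at $-\infty$. Together with integrability, this gives $\varphi(c+z)=\varphi(c)-\Lambda_\mu(Cz^\nu)$ for $z>0$, with $C,\nu>0$. Analyticity at $c$ makes $\nu$ an integer. Finiteness of $\varphi$ on $\mathbb R$ and integrability make $\nu$ even and $\mu>1/\nu$. The case $\nu=2$ is Gaussian or Pearson IV.

The score $\psi$ is transcendental in (L) and rational in (S). So both directions of the pair fall in the same case. In (S), the number $c$ is the unique mode of $f$, which is $0$ after normalization. ∎

## C Reversible Pairs Cannot Arise along a Chain

Let $f$ be a non-Cauchy Pearson IV density, or a density from (L) or (S). We define a class $\mathcal C$ of functions $g$, closed under adding constants, as follows.

1. For Pearson IV, and for (S) with $\mu<\infty$: $g'$ is rational, and none of its poles has the residue of a pole of $\psi$.
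2. For (S) with $\mu=\infty$: $g=-\kappa X-\theta\sum_{j=1}^n\log(1+c_jX)$, where $X=(x-c)^\nu$.
3. For (L) with $\mu=\infty$: $g=\theta\log X-\kappa X-\theta\sum_{j=1}^n\log(1+c_jX)$, where $X=e^{\lambda x}$.
4. For (L) with $\mu<\infty$: $g=\theta\log X-\theta\log L_1-(\mu-\theta)\log L_0$, where $X=e^{\lambda x}$. Here $L_0\ne L_1$, each $L_i$ is $1$, $X$ or $1+c_iX$, and at least one has the last form.

Throughout, $n\ge1$, $\lambda,c_j>0$ and $\kappa,c\in\mathbb R$. In every case $\varphi\notin\mathcal C$. This is clear in case 1. In cases 2 and 3, $g'$ has poles and $\psi$ has none. In case 4, the residues of $g'$ are $-\theta$ or $\theta-\mu$, whereas those of $\psi$ are $-\mu$.

**Lemma 9.** *The marginal of every reversible pair belongs to $\mathcal C$.*

*Proof.* *Pearson IV.* Use the normalization (7). The residues $w_\pm$ of $\psi$ at $\pm i$ have real part $-m$, and they are real only if $\delta=0$. By (F),
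$$F=cy^2+2c_1y+c_0,\qquad \Delta:=cc_0-c_1^2=c^2s^2,\qquad 1+u^2=cF/\Delta .$$
The real polynomials $c$ and $\Delta$ have no real zeros, and their degrees are at most $2$ and $4$. Their orders at any $x_0\in\mathbb C$ therefore satisfy $n_c\le1$ and $n_\Delta\le2$.

The function $g'=a+a_2$ is rational and equals $P-\partial_x\varphi(u)+s'/s$. For generic $y$, the function $P(\cdot,y)$ is regular at $x_0$. So the residue of $g'$ at $x_0$ is
$$\operatorname{ord}s-w_+\operatorname{ord}(u-i)-w_-\operatorname{ord}(u+i).$$
Its real part is $(m-1)n_c-(m-\frac12)n_\Delta$. Since $m>\frac12$, this equals $-m$ in only two cases.

- If $(n_c,n_\Delta)=(1,2)$, then $\Delta\propto c^2$, so $s$ is constant. Also the squarefree quadratic $c$ divides $c_1^2$, so $t=-c_1/c$ is constant. This is excluded.
- If $(n_c,n_\Delta)=(0,2)$ and $m=1$, then $u$ has a simple pole and the residue is $1+w_++w_-=-1$. This is a residue of $\psi$ only for the Cauchy law.

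*Families (L) and (S).* For (L), put $X=e^{x/\sigma}$, $Y=e^{y/s}$ and $E=\theta\log(XY)-\ell$. For (S), put $X=(x-\tau)^\nu$, $Y=(y-t)^\nu$ and $E=-\ell$.

By (2), the function $E$ if $\mu=\infty$, or $e^{E/\mu}$ if $\mu<\infty$, is affine in each of $X$ and $Y$. It therefore equals $L_0(X)+L_1(X)Y$ with $L_0,L_1$ affine. Integrating $e^\ell$ over $y$ gives, up to a constant,
$$g=[\theta\log X]-\theta\log L_1-\begin{cases}L_0,&\mu=\infty,\\(\mu-\theta)\log L_0,&\mu<\infty,\end{cases}$$
where the bracketed term is present only in (L).

Since $(t,s)$ is nonconstant, $L_1$ is positive and nonconstant when $\mu=\infty$. When $\mu<\infty$, the functions $L_0,L_1$ are positive and not proportional.

In (S), positivity holds on $[0,\infty)$. This gives case 2, or case 1 with residues among $-\theta$ and $\theta-\mu$, both different from $-\mu$. In (L), integrability of $e^g$ excludes $L_1\propto X$ when $\mu=\infty$, and it excludes two monomials when $\mu<\infty$. This gives cases 3 and 4. ∎

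**Lemma 10.** *Let $g,t$ and $s>0$ be analytic on $\mathbb R$, with $e^g$ integrable. Put*
$$\ell(x,y)=g(x)+\varphi(u)-\log s(x),\qquad u=(y-t(x))/s(x).$$
*If $\ell(\cdot,y)\in\mathcal C$ for uncountably many $y$, then $g\in\mathcal C$.*

*Proof.* Let $\mathcal Y$ be this set of values. We may assume that $(t,s)$ is nonconstant. As before, $P=\ell_x=a-A\psi(u)/s$, with $a=(g-\log s)'$.

*Case 1.* Here $\psi$ has simple non-real poles $\rho_1,\dots,\rho_n$ and vanishes at infinity. For $x$ outside a discrete set, $P(x,\cdot)$ is rational, with reduced denominator $\prod_i(y-t-s\rho_i)$ and numerator of degree at most $n$. Interpolation at $2n+1$ points of $\mathcal Y$ determines its coefficients uniquely, through a linear system whose entries are rational in $x$. Hence $P$ is rational in $(x,y)$, and $t,s,a$ are algebraic.

The algebraic function $t+s\rho_1$ is nonconstant. For all but finitely many $y$, it takes the value $y$ simply at a finite unramified point where $t,s,a$ are regular and $s\ne0$. At that point, $P=a+\partial_x\varphi(u)$ has the same residue as $\psi$ has at $\rho_1$. For $y\in\mathcal Y$, this contradicts the definition of $\mathcal C$.

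*Case 2.* The function $P$ is a polynomial in $y$ of degree at most $\nu$. So the rational functions $P(\cdot,y)$, $y\in\mathcal Y$, span a finite-dimensional space and have only finitely many poles in total. The poles determine $c$ and the distinct $c_j$. Hence infinitely many $y\in\mathcal Y$ share the same $c,n,c_1,\dots,c_n$. For those $y$,
$$(y-t(x))^\nu/s(x)^\nu=g_1(x)+\kappa(y)X+\kappa_0(y),\qquad X=(x-c)^\nu.$$
Taking $x=c$ and $x=c+1$ shows that $\kappa_0$ and $\kappa$ agree with polynomials. The identity then holds for all $y$.

Differentiating in $y$ places all the polynomials $(y-t(x))^{\nu-1}$ in a two-dimensional space. Three distinct values of $t$ would give independent polynomials, so $t$ is constant. It follows that $s^{-\nu}=L(X)$, with $L$ affine and positive on $[0,\infty)$. For one of our values of $y$,
$$g=\ell(\cdot,y)+(y-t)^\nu L(X)-\theta\log L(X)+\text{const}\in\mathcal C.$$

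*Cases 3 and 4.* Split $\mathcal C$ into countably many families $g_\vartheta$ by fixing the discrete data and merging equal $c_j$. In each family, the parameter $\vartheta$ consists of $\lambda$, the distinct $c_j$ and, in case 3, $\kappa$. It ranges over an open set. The poles of $g_\vartheta'$ are
$$\big(-\log c_j+(2k+1)\pi i\big)/\lambda,\qquad k\in\mathbb Z.\tag{8}$$
A tangent direction that annihilates $g'_\vartheta$ must fix all these poles to first order, since otherwise it creates a double pole. It therefore fixes $\lambda$ and the $c_j$, and then also $\kappa$. So, near any parameter, the values of $g'_\vartheta$ at suitable real points form analytic coordinates.

Since $\mathcal Y$ is uncountable, it contains distinct points $y_k\to y_0$ whose parameters converge within one family. Using these coordinates and the identity theorem, we obtain
$$\ell(x,y)=g_{\vartheta(y)}(x)+\kappa_0(y)$$
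for $y$ near $y_0$, with $\vartheta$ and $\kappa_0$ analytic.

Direct differentiation of (L) shows that $W=\ell_{yy}$ satisfies
$$WW_{yy}-W_y^2=(2/\mu)\,W^3,\qquad 2/\infty=0.$$
This identity continues to complex $x$. Near a pole $x_*(y)$ from (8), we have $\ell=-\gamma\log(x-x_*(y))+\text{holomorphic}$, with $0<\gamma<\mu$. Comparing coefficients of $(x-x_*)^{-6}$ gives
$$2\gamma^2(x_*')^6=(2/\mu)\gamma^3(x_*')^6.$$
Hence $x_*'=0$, and $\lambda$ and all $c_j$ are constant near $y_0$.

In case 4, this gives $\ell_{xy}=0$ near $y_0$, and so everywhere by analyticity. Then $(t,s)$ is constant, contrary to our assumption.

In case 3, it gives
$$s^{-2}e^{(y-t)/s}=\kappa''(y)e^{\lambda x}-\kappa_0''(y).$$
The functions $y\mapsto e^{y/s(x)}$ thus span at most two dimensions, so $s$ is constant. Then $e^{-t/s}=L(X)$, with $X=e^{\lambda x}$ and $L$ affine and positive on $(0,\infty)$. For fixed $y$ near $y_0$,
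$$g=\ell(\cdot,y)-\theta\log L(X)+e^{y/s}L(X)+\text{const}.$$
If $L\propto X$, then $g$ has a finite limit at $-\infty$, contradicting integrability. Otherwise $g\in\mathcal C$. ∎

**Proof of Proposition 2.** Suppose that some link depends on $x$. By Lemma 3, we may assume that Condition 1 holds and $\varphi\in C^2(\mathbb R)$.

Discard the variables after the last one whose links depend on $x$. They contribute only a function of $y$ to the log-density, so freezing their values preserves (1). There is now an open box $J_1\times\dots\times J_{r-1}$ of values $y_{<r}$ for which $(t_r,s_r)(\cdot,y_{<r})$ is nonconstant. If $r=1$, there are no such coordinates to choose.

For every point of the box at which $e^{\ell_{r-1}}$ is integrable in $x$, the function $(x,y_r)\mapsto\ell_r$ is a reversible pair with marginal $\ell_{r-1}$. Almost every point qualifies. By Lemma 4, $\varphi$ is analytic on a dense open set. By Lemma 3, it is then analytic on $\mathbb R$, and all links and all $\ell_j$ are analytic in $x$. Since $f$ is neither Gaussian nor Cauchy, Lemma 8 places it among the densities for which $\mathcal C$ is defined.

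We now choose $y_1\in J_1,\dots,y_{r-1}\in J_{r-1}$ successively, so that at each stage $e^{\ell_j}$ is integrable in $x$ and $\ell_j\notin\mathcal C$. Both properties hold for $\ell_0=\varphi$. Suppose they hold at stage $j-1$. Tonelli's theorem gives integrability at stage $j$ for almost every $y_j$. By Lemma 10, only countably many $y_j$ give $\ell_j\in\mathcal C$. So a suitable $y_j$ exists.

At the end, $\ell_{r-1}$ is the marginal of a reversible pair but does not belong to $\mathcal C$. This contradicts Lemma 9 and completes the proofs of Proposition 2 and Theorems 1 and 2. ∎
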